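\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\tilde O}
\newcommand{\proc}[1]{{\normalfont\texttt{#1}}}
\newcommand{\dist}{\operatorname{dist}}

\title{Parallelizing Deterministic Semi-Streaming Algorithms up to Reordering,
with $\Ot(n^{3/2})$ Memory per Machine and Unbounded Local Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph streaming algorithms are usually parallelized one at a time, by exploiting
the structure of their summaries. We give a method that uses only the size of
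the summary. Take any deterministic update rule with an $S$-bit state, and a
batch of $N$ items. Machines with $\Ot(\sqrt{NS}+S)$ memory can compute, in
polylogarithmically many rounds with high probability, the exact state that the
rule reaches on some ordering of the batch. Every item is read exactly once. The
protocol is randomized, and its local computation is unrestricted. Consequently,
every problem on $n$-vertex graphs that has a deterministic one-pass
semi-streaming algorithm, correct in every edge order, can be solved in
polylogarithmically many rounds with $\Ot(n^{3/2})$ memory per machine. This
covers approximation, promise and search problems. The main tool is a
Fourier-analytic sampler that lets one random sample of the batch stand in for
many fresh samples. We also show that a summary serving all starting states at
once can require nearly $n^2$ bits.
\end{abstract}

\section{Introduction}

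A streaming algorithm compresses a large graph into a small state, but it does so
one edge after another. When edges arrive faster than one processor can handle
them, the updates have to be made in parallel. Tangwongsan, Pavan and
Tirthapura~\cite{TPT13} did this for the neighborhood sampling algorithm for
triangle counting~\cite{PTTW13}. Their processors take the edges in batches and
coordinate to produce the state that a sequential execution would have produced.
They close by asking about other problems where streaming and parallel processing
meet.

Their construction depends on the details of one estimator. \emph{How much
parallelism is available when all we know about an algorithm is that its state
is small?} For graphs the question is delicate, because the state is often not
very small. A semi-streaming algorithm~\cite{FKM05} on $n$ vertices keeps
$S=\Ot(n)$ bits,\footnote{$\Ot$ hides factors polylogarithmic in the batch size,
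or in $n$ for statements about graphs.} and the whole graph has fewer than $n^2$
edges. A method that asks one machine to hold $S^2$ bits therefore does no better
than collecting the graph.

In this paper, we show that $\Ot(n^{3/2})$ memory per machine suffices for every
deterministic semi-streaming algorithm, when local computation is not charged.
Three conventions shape the result. First, we reproduce the state exactly, with
each edge read once. The algorithm may count edges, and it may behave arbitrarily
if an edge is repeated. Second, we may choose the order of the edges within a
batch. This is harmless for an algorithm that is correct in every order. Third, we
measure rounds, memory and communication. The local computation in our protocol
takes exponential time, so the result concerns what coordination can achieve in
principle.

\medskip\noindent\textbf{Basic Parallelization:}
Suppose $N$ edges are spread over machines of memory $M$. The simplest scheme is
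a \emph{relay}: each machine processes its edges and passes the state on. This
takes $N/M$ rounds, which is $\sqrt n$ for a dense graph and $M=n^{3/2}$.

A second scheme lets the machines start from scratch and then \emph{merges} their
states. It works when the algorithm computes a total symmetric function, but it
can fail once there is a promise on the input or more than one valid
answer~\cite{FMS10}.

A third scheme is to \emph{tabulate}. A machine does not know the state in which
its turn will begin, so it sends a summary that says, for every starting state,
where a good fraction of its edges can lead. Section~\ref{sec:limits} shows that
such a summary can be nearly as large as a dense graph.

\subsection{Contributions}

Our main result (Theorem~\ref{thm:main}) is a randomized protocol for any
deterministic update rule with an $S$-bit state. It outputs the state reached on
some ordering of a batch of $N$ items. With unrestricted local computation and
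memory $M\ge S+\operatorname{polylog}N$ per machine, it takes
\[
  \Ot\!\left(1+\frac{N}{M}\cdot\frac{S}{M}\right)
\]
rounds with high probability. Up to logarithms, this improves on the relay by the
factor $M/S$, the number of states that fit in a machine. A second version leaves
the items where they are. It takes $O(\log^5N)$ rounds, and a worker with $s$
items exchanges $\Ot(\sqrt{sS}+S)$ words with a coordinator in each.

The protocol predicts the sequential execution. From one random sample $W$ of the
batch, a coordinator names about $|W|/S$ checkpoint states. Different machines
then find, in parallel, runs of about $|W|$ items that join consecutive
checkpoints. So a sample of size $|W|$ accounts for about $|W|^2/S$ items, up to
logarithms.

The difficulty is that the sample is reused. A checkpoint can remember sampled
items, or describe a class of items that is common in the sample and rare in the
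batch. The next prediction may then be impossible to fulfill. Our main technical
contribution is a way to choose each checkpoint, together with $\Ot(S)$ items to
withdraw from the sample, so that the checkpoints say almost nothing about any
item that remains (Lemmas~\ref{lem:step} and~\ref{lem:transcript}).

The result has limits. It does not reach near-linear memory, and we do not claim
that the exponent $3/2$ is optimal. It also does not cover randomized streaming
algorithms in general, neighborhood sampling included, because the order that we
choose would depend on their random bits.

\subsection{Related Work}

The closest published result is due to Feldman et al.~\cite{FMS10}. They turn any
deterministic streaming algorithm for a total symmetric function into a merging
algorithm with the same communication, using superpolynomial local time. For
those functions their bound is better than ours. They also prove that merging
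cannot handle all promise problems, or all problems with several valid outputs.
Most graph approximation and search problems have several valid outputs, and our
theorem applies to them.

Other general results assume more about the algorithm. Mergeable
summaries~\cite{ACH13} are parallel by design, and Ben Basat et al.~\cite{BCC25}
simulate them in networks with bounded memory. Algorithms that support arbitrary
insertions and deletions can be replaced by linear sketches~\cite{LNW14}. For
triangle counting, sketches need polynomially more space than insertion-only
algorithms~\cite{KKP18}. Filtering~\cite{LMSV11} and
sample-and-prune~\cite{KMVV15} parallelize greedy algorithms by solving a sample
and discarding the items it makes irrelevant. For a general update rule no item
need become irrelevant. Czumaj, Mishra and Mukherjee~\cite{CMM25} give massively
parallel batch updates for several specific graph problems. To our knowledge, no
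earlier simulation achieves polylogarithmic rounds and $n^{2-\Omega(1)}$ memory
for every deterministic semi-streaming algorithm.

Our analysis borrows from adaptive data analysis, where differential privacy makes
it safe to reuse a sample~\cite{DFH15,RRST16}, as does subsampling~\cite{Bla23}.
Retiring the items that have had too much influence is an idea from individual
privacy accounting~\cite{KMS21,FZ21} and target charging~\cite{CL23}. We use
moments of likelihood ratios as in~\cite{Mir17}, and a selection step in the style
of the exponential mechanism~\cite{MT07}. Sampling from a Fourier spectrum to see
which items an answer has disturbed is analogous to gentle quantum
measurement~\cite{AR19}. Splitting a run into a few fixed items and a replaceable
remainder is the kernel-and-spread idea behind modern sunflower
bounds~\cite{ALWZ21}. We have not seen the mixed-norm sampler of
Definition~\ref{def:step} elsewhere.

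\section{Preliminaries and Notation}

An \textbf{update rule} is a map $Q\times\Sigma\to Q$, where $Q$ is a set of at
most $2^S$ states, $S\ge1$, and $\Sigma$ is the set of possible items. For graphs
the items are edges. A \textbf{batch} consists of $N\ge2$ items with distinct
identifiers. For a state $q$ and a set $P$ of items, $q\cdot P$ is the state
reached from $q$ by reading $P$ in order of identifiers. A state is a
\textbf{serialization} of the batch from $q$ if it is reached from $q$ by reading
every item exactly once, in some order.

A \textbf{$p$-random subset} of a set contains each element independently with
probability $p$. We write $W-y$ for $W\setminus\{y\}$ and $A+y$ for $A\cup\{y\}$.
Throughout,
\begin{equation}\label{eq:params}
  \beta=10\lceil\log_2N\rceil,\qquad \eta=2^{-\beta},\qquad
  \rho=\frac1{100\beta^4},\qquad k=S+\frac8\rho .
\end{equation}
Thus $\eta\le N^{-10}$ and $k=S+O(\log^4N)$. The symbol $\|\cdot\|$ always denotes
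the $\ell_\beta$ norm.

\medskip\noindent\textbf{Parallel Cost Model.}
A word holds one item and its identifier. A state fits in $k$ words. We use two
models, and in both the batch is initially divided arbitrarily.

In the \textbf{coordinator model}, any number of workers hold the items. In a
round, each worker sends a message to a coordinator and receives a reply. In the
\textbf{massively parallel (MPC) model}~\cite{KSV10}, there are
$O(\lceil N/M\rceil)$ machines. Each stores $O(M)$ words between rounds, and sends
and receives $O(M)$ words per round. As in~\cite{RVW18}, we put no restriction on
the computation that a party performs within a round.

\section{Technical Background}

\subsection{Biased Fourier Expansion}

Let $P$ be a $\rho$-random subset of a finite set $W$. Put
$\chi_y(P)=(\mathbf 1[y\in P]-\rho)/\sqrt{\rho(1-\rho)}$ and
$\chi_I=\prod_{y\in I}\chi_y$. The functions $\chi_I$, $I\subseteq W$, form an
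orthonormal basis~\cite[Chapter 8]{OD14}. Every real function $f$ on the subsets
of $W$ therefore has an expansion $f=\sum_I\hat f(I)\chi_I$, where
$\hat f(\emptyset)=\E f$ and $\sum_I\hat f(I)^2=\E f^2$.

Let $\kappa=\sqrt{\rho/(1-\rho)}$. When $y\notin P$ we have $\chi_y(P)=-\kappa$.
So the restriction $f'$ of $f$ to the subsets of $W-y$ has coefficients
\begin{equation}\label{eq:restrict}
  \hat{f'}(I)=\hat f(I)-\kappa\hat f(I+y),\qquad I\subseteq W-y .
\end{equation}

\subsection{Smoothness and Coupling}

The first tool is the standard smoothness of $\ell_\beta$ (see~\cite{BCL94}). We
include its short proof.

\begin{lemma}\label{lem:smooth}
For real vectors $u,w$ and a finitely supported real random variable $z$ of mean
zero, $\E\|u+zw\|^2\le\|u\|^2+(\beta-1)\,\E[z^2]\,\|w\|^2$.
\end{lemma}
\begin{proof}
Let $\phi(z)=\|x\|^2$ with $x=u+zw$. By Taylor's theorem it suffices to show
$\phi''\le2(\beta-1)\|w\|^2$. If $x$ vanishes for some $z$, then $\phi$ is a
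quadratic with $\phi''=2\|w\|^2$. Otherwise, since $\beta$ is even,
\[
 \phi''=2(2-\beta)\|x\|^{2-2\beta}\Big(\sum_ix_i^{\beta-1}w_i\Big)^2
        +2(\beta-1)\|x\|^{2-\beta}\sum_ix_i^{\beta-2}w_i^2 .
\]
The first term is not positive. By H\"older's inequality, the second is at most
$2(\beta-1)\|w\|^2$.
\end{proof}

The second tool places a random set inside a set with independent elements.

\begin{lemma}\label{lem:couple}
Let $X$ be a random subset of a finite set $U$, with distribution $\nu$, and let
$c\in[0,1]$. Call a set $A$ \emph{light} if $\nu(A)\le c\,\nu(A-y)$ for all
$y\in A$. Then $X$ can be coupled with a $c$-random subset $D$ of $U$ so that
\[
  \Pr[X\not\subseteq D]\le|U|\cdot\Pr[X\text{ is not light}].
\]
\end{lemma}
\begin{proof}
Expose $X$ one element of $U$ at a time. Let $h$ be the history before $y$ is
exposed, and let $e(h)=\Pr[X\text{ is not light}\mid h]$. Deleting $y$ maps the
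light sets that agree with $h$ and contain $y$ injectively to sets that agree with
$h$. Hence $\Pr[y\in X\mid h]\le c+e(h)$.

Draw a fresh uniform $\xi_y\in[0,1]$. Put $y$ in $X$ if
$\xi_y\le\Pr[y\in X\mid h]$, and in $D$ if $\xi_y\le c$. Both sets have the
required distributions, and
$\Pr[y\in X\setminus D]\le\E\,e(h)=\Pr[X\text{ is not light}]$. Sum over $y$.
\end{proof}

\section{Parallel Streaming Algorithm}

This section proves the following.

\begin{theorem}\label{thm:main}
Fix a deterministic update rule with at most $2^S$ states, a starting state $q$,
and a batch of $N$ items. Let $k=S+O(\log^4N)$ be as in~\eqref{eq:params}. There
is a randomized protocol \proc{bulkSerialize}, with unrestricted local
computation, whose output is always a serialization of the batch from $q$. With
probability at least $1-N^{-5}$ it has the following costs.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
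\item In the coordinator model it takes $O(\log^5N)$ rounds. A worker that starts
with $s$ items sends and receives $O(\sqrt{sk}+k)$ words per round.
\item In the MPC model with any $M\ge k$, it takes $\Ot(1+NS/M^2)$ rounds.
\end{enumerate}
\end{theorem}

The starting state is arbitrary, so a stream can be handled batch by batch, with
reordering only inside batches. Taking the whole graph as one batch gives the
following.

\begin{corollary}\label{cor:graphs}
Suppose a deterministic one-pass algorithm with $\Ot(n)$ bits of state gives a
valid answer to a graph problem in every edge order, provided each edge arrives
exactly once. Then on graphs with $n$ vertices and $m$ edges, the problem has a
randomized MPC algorithm with unrestricted local computation,
$\Ot(\sqrt{mn}+n)\le\Ot(n^{3/2})$ memory per machine and, with high probability,
polylogarithmically many rounds.
\end{corollary}

Any promise on the graph is respected, since the simulated execution reads exactly
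the input graph.

\subsection{Algorithm Overview}

The protocol works in phases. A phase is given a state $q$, a set $Y$ of unread
items, and an integer $b\ge1$ with
\begin{equation}\label{eq:b}
  24\,b^2k\le|Y| .
\end{equation}
It sets $p=4bk/|Y|$ and $\ell=\rho bk/2$. Note that $p\le1/(6b)$ and $\ell\ge4$.
The goal is to find states $q=v_0,v_1,\dots,v_b$ and disjoint sets
$P_1,\dots,P_b\subseteq Y$ such that
\begin{equation}\label{eq:goal}
  v_{t-1}\cdot P_t=v_t\quad\text{and}\quad|P_t|\ge\ell\qquad(t=1,\dots,b).
\end{equation}
Then $v_b$ is the state after reading $P_1,\dots,P_b$ in turn. There are three
steps.
\begin{enumerate}[label=\textbf{Step~\arabic*:},leftmargin=4.5em,itemsep=1pt]
\item Draw a sample of $Y$, and distribute $Y$ into random bins;
\item Compute the checkpoints $v_1,\dots,v_b$ from the sample alone;
\item Find all the sets $P_t$ in parallel, one for each bin.
\end{enumerate}

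\subsection{Step 1: Draw the Sample and the Bins}

Let $W$ be a $p$-random subset of $Y$. Independently of $W$, each item of $Y$
enters at most one of the bins $C_1,\dots,C_b$, choosing each with probability
$6p$. This is possible because $6pb\le1$. The bins are disjoint, and each is a
$6p$-random subset of $Y$.

The expected size of $W$ is $4bk$, and $k\ge800\beta^4$. By Chernoff bounds,
\begin{equation}\label{eq:sizes}
  2bk\le|W|\le8bk\quad\text{and}\quad|C_t|\le48bk\ \text{ for all }t,
\end{equation}
except with probability $(b+2)\eta$.

\subsection{Step 2: Compute the Checkpoints}

We first describe how one checkpoint is chosen. It would be natural to run the
update rule on a random subset of $W$. We would then have to discard that subset,
since the resulting state might remember any of its items. Instead, we choose the
state together with a small set of items to discard.

\begin{definition}\label{def:step}
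The procedure $\proc{fourierStep}(q,W)$ returns $\bot$ if $|W|<\ell$. Otherwise,
for each state $v$ and each $P\subseteq W$, let
\[
  f_v(P)=\mathbf 1\big[\,|P|\ge\ell\text{ and }q\cdot P=v\,\big].
\]
For disjoint $A,B\subseteq W$ define
\[
  a(v,A,B)=2^{-|A|-|B|}\hat f_v(A\cup B),\qquad
  r(v,A)=\Big(\sum_B|a(v,A,B)|^\beta\Big)^{1/\beta},\qquad
  Z=\sum_{v,A}r(v,A)^2 .
\]
Draw $(v,A)$ with probability $r(v,A)^2/Z$. Then draw $B$ with probability
$|a(v,A,B)|^\beta/r(v,A)^\beta$. Return $(v,A,B)$. The items of $A\cup B$ are
said to be \textbf{reserved}. The output $\bot$ reserves nothing.
\end{definition}

When $|W|\ge\ell$, some $f_v$ is nonzero, so $Z>0$. The output distribution is
then
\begin{equation}\label{eq:pi}
  \pi(v,A,B)=\frac{r(v,A)^{2-\beta}\,|a(v,A,B)|^\beta}{Z}.
\end{equation}
The two exponents have different jobs. The squares make the effect of an item on
the output small compared with its chance of being reserved, so weak effects
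cannot accumulate over many calls. The $\beta$-th powers ensure that an item with
a strong effect is reserved, except with probability $2^{-\beta}$.

Step 2 makes $b$ calls. Start with $v_0=q$ and $J_0=\emptyset$. For
$t=1,\dots,b$, call $\proc{fourierStep}(v_{t-1},W\setminus J_{t-1})$. Let $v_t$ be
the returned state, let $I_t$ be the reserved set, and put $J_t=J_{t-1}\cup I_t$.
If the call returns $\bot$, put $v_t=v_{t-1}$. We write $T_t$ for the sequence of
the first $t$ outputs, and $L(T\mid W)$ for the probability that a transcript $T$
is produced on sample $W$.

\medskip\noindent\textbf{Few items are reserved.}

\begin{lemma}\label{lem:small}
If $\proc{fourierStep}(q,W)$ returns $(v,A,B)$, then some $P\subseteq W$ has
$|P|\ge\ell$ and $q\cdot P=v$. If $|W|\ge bk$, then the call does not return
$\bot$, and it reserves more than $k$ items with probability at most $\eta$.
\end{lemma}
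\begin{proof}
An output of positive probability has $\hat f_v(A\cup B)\ne0$. So $f_v$ is not
identically zero, which is the first claim.

Let $|W|\ge bk$. A $\rho$-random subset of $W$ has expected size at least
$2\ell\ge8$. By Chebyshev's inequality its size is at least $\ell$ with
probability at least $1/2$. Thus $\sum_v\hat f_v(\emptyset)\ge1/2$, and
Cauchy--Schwarz gives
\[
  Z\ge\sum_v\hat f_v(\emptyset)^2\ge2^{-S-2}.
\]
Since $|a(v,A,B)|\le r(v,A)$, equation~\eqref{eq:pi} gives
$\pi(v,A,B)\le a(v,A,B)^2/Z$. A set $I$ splits into $A$ and $B$ in $2^{|I|}$ ways,
and $\sum_v\sum_I\hat f_v(I)^2=\sum_v\E f_v\le1$. Therefore
\[
  \Pr[\,|A\cup B|>k\,]\le\frac1Z\sum_v\sum_{|I|>k}2^{-|I|}\hat f_v(I)^2
  \le2^{S+2-k}\le\eta .\qedhere
\]
\end{proof}

\medskip\noindent\textbf{An unreserved item has little effect.}
The next lemma is the core of the proof. Its second bound is exactly $1$, so it
can be applied to any number of calls without loss.

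\begin{lemma}\label{lem:step}
Fix $q$, $W$ and $y\in W$. Let $\pi$ and $\pi'$ be the output distributions of
$\proc{fourierStep}(q,W)$ and $\proc{fourierStep}(q,W-y)$. There is a set
$\mathcal G$ of outputs that do not reserve $y$, on which $\pi'$ is positive,
such that
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item under $\pi$, the probability that $y$ is not reserved and the output lies
outside $\mathcal G$ is at most $\eta$; and
\item $\displaystyle\sum_{o\in\mathcal G}\pi(o)\Big(\frac{\pi(o)}{\pi'(o)}\Big)^{\beta}\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $|W|<\ell$, take $\mathcal G=\{\bot\}$. Assume $|W|\ge\ell$, and put
$\theta=2\kappa$. By~\eqref{eq:params}, $\theta^2\le1/(20\beta^4)$.

Call a pair $(v,A)$ with $y\notin A$ a \emph{row}. For each row define vectors $u$
and $w$, indexed by the sets $B\subseteq W\setminus(A+y)$, by
\[
  u_B=a(v,A,B),\qquad w_B=a(v,A,B+y)=a(v,A+y,B).
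\]
Write $r=r(v,A)$. Then $r^\beta=\|u\|^\beta+\|w\|^\beta$ and $r(v,A+y)=\|w\|$, so
\begin{equation}\label{eq:Z}
  Z=\sum_{\text{rows}}r^2+\Omega,\qquad\text{where }\ \Omega=\sum_{\text{rows}}\|w\|^2 .
\end{equation}
Rows with $r=0$ contribute nothing, and we ignore them. For the others let
$s=\|w\|/r\le1$.

By~\eqref{eq:restrict}, the coefficients of the row on input $W-y$ form the vector
$u'=u-\theta w$. We also introduce the auxiliary vector $u''=u+\beta\theta w$. Put
\[
  r'=\|u'\|,\qquad r''=\|u''\|,\qquad
  Z'=\sum_{\text{rows}}(r')^2,\qquad Z''=\sum_{\text{rows}}(r'')^2 .
\]
Apply Lemma~\ref{lem:smooth} with $z=-\theta$ with probability $\beta/(1+\beta)$,
and $z=\beta\theta$ otherwise. Here $\E z^2=\beta\theta^2$, so
\begin{equation}\label{eq:mean}
  \frac{\beta(r')^2+(r'')^2}{1+\beta}\le\|u\|^2+\beta^2\theta^2\|w\|^2
  \le r^2(1+\beta^2\theta^2s^2).
\end{equation}

Call $B$ \emph{good} for the row if $u_B\ne0$ and $|w_B|\le2s|u_B|$. Let
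$\mathcal G$ consist of the outputs $(v,A,B)$ in which $B$ is good for the row
$(v,A)$. A good $B$ has $u'_B\ne0$. Hence, if $\mathcal G$ is nonempty, then
$Z'>0$ and $\pi'(v,A,B)=(r')^{2-\beta}|u'_B|^\beta/Z'>0$ on $\mathcal G$.

\smallskip\emph{Proof of (i).}
Condition on a row being drawn. If $s=0$, every $B$ that can be drawn is good. If
$s>0$, the probability of drawing a set $B$ that avoids $y$ and is not good is
\[
  \sum_{B:\,|w_B|>2s|u_B|}\frac{|u_B|^\beta}{r^\beta}
  \le\frac{\|w\|^\beta}{(2sr)^\beta}=2^{-\beta}.
\]

\smallskip\emph{Proof of (ii).}
We may assume that $\mathcal G$ is nonempty. Let $B$ be good and let
$\tau=w_B/u_B$, so that $|\tau|\le2s$. Bernoulli's inequality gives
\[
  (1-\theta\tau)^\beta(1+\beta\theta\tau)\ge1-\beta^2\theta^2\tau^2
  \ge e^{-8\beta^2\theta^2s^2}.
\]
That is, $|u_B|^{1+\beta}\le e^{8\beta^2\theta^2s^2}|u'_B|^\beta|u''_B|$. Raise
this to the power $\beta$, substitute it into~\eqref{eq:pi}, and sum over the good
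$B$ of one row. Using $\sum_B|u''_B|^\beta=(r'')^\beta$, we get
\begin{equation}\label{eq:row}
  \sum_{B\text{ good}}\frac{\pi(v,A,B)^{1+\beta}}{\pi'(v,A,B)^\beta}
  \le\frac{(Z')^\beta}{Z^{1+\beta}}\cdot e^{8\beta^3\theta^2s^2}
  \left(\frac{(r')^\beta r''}{r^{1+\beta}}\right)^{\beta-2}(r'')^2 .
\end{equation}
By the AM--GM inequality and~\eqref{eq:mean},
$((r')^\beta r'')^{2/(1+\beta)}\le r^2(1+\beta^2\theta^2s^2)$. Therefore
\[
  \left(\frac{(r')^\beta r''}{r^{1+\beta}}\right)^{\beta-2}\le e^{\beta^4\theta^2s^2/2}.
\]
Since $\beta\ge10$, the two exponential factors have product at most
$e^{2\beta^4\theta^2s^2}\le e^{s^2/10}\le1+s^2/5$. Also
$(r'')^2\le(1+\beta\theta)^2r^2\le2r^2$, and $s^2r^2=\|w\|^2$. So the right side
of~\eqref{eq:row} is at most
\[
  \frac{(Z')^\beta}{Z^{1+\beta}}\Big((r'')^2+\tfrac12\|w\|^2\Big).
\]
Summing over rows bounds the left side of (ii) by
$(Z')^\beta(Z''+\Omega/2)/Z^{1+\beta}$. Finally, AM--GM, \eqref{eq:mean}
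and~\eqref{eq:Z} give
\[
  \Big((Z')^\beta\big(Z''+\tfrac12\Omega\big)\Big)^{1/(1+\beta)}
  \le\frac{\beta Z'+Z''+\Omega/2}{1+\beta}
  \le\sum_{\text{rows}}\|u\|^2+\beta^2\theta^2\Omega+\tfrac12\Omega\le Z .\qedhere
\]
\end{proof}

\medskip\noindent\textbf{From one call to the whole transcript.}

\begin{lemma}\label{lem:transcript}
Fix a sample $W$, an item $y\in W$ and $t\le b$. Over the randomness of Step 2,
\[
  \Pr\big[\,y\notin J_t\ \text{ and }\ L(T_t\mid W)>2L(T_t\mid W-y)\,\big]\le(b+1)\eta .
\]
\end{lemma}
\begin{proof}
Suppose the first $i-1$ outputs do not reserve $y$. Given these outputs, the
$i$-th calls on samples $W$ and $W-y$ start from the same state, and their inputs
differ exactly in $y$. So Lemma~\ref{lem:step} supplies a set $\mathcal G_i$.

Let $R_0=1$. Let $R_i=(L(T_i\mid W)/L(T_i\mid W-y))^\beta$ if each of the first
$i$ outputs lies in its set $\mathcal G_1,\dots,\mathcal G_i$, and let $R_i=0$
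otherwise. Part (ii) gives $\E[R_i\mid T_{i-1}]\le R_{i-1}$, and hence
$\E R_t\le1$. By Markov's inequality, $\Pr[R_t>2^\beta]\le\eta$.

The event in the lemma can happen in only one other way: there is a first output
outside its set $\mathcal G_i$, and that output does not reserve $y$. By part (i),
this has probability at most $t\eta$.
\end{proof}

\subsection{Step 3: Join the Checkpoints}

The holder of bin $C_t$ is told $v_{t-1}$, $v_t$ and $I_t$, and which items of the
bin belong to $W$. It searches for a set
\[
  P_t\subseteq I_t\cup(C_t\setminus W)\qquad\text{with}\qquad
  |P_t|\ge\ell\ \text{ and }\ v_{t-1}\cdot P_t=v_t .
\]
The sets $I_t$ are disjoint subsets of $W$, and the bins are disjoint. So any sets
found are disjoint, as~\eqref{eq:goal} requires.

\begin{lemma}\label{lem:bins}
For each $t$, the probability that the $t$-th call does not return $\bot$, but no
such $P_t$ exists, is at most $2N^2(b+1)\eta$.
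\end{lemma}
\begin{proof}
Condition on $T_t=T$, and abbreviate $J=J_t$, $U=Y\setminus J$ and
$X=W\setminus J$. By Bayes' rule, the conditional distribution of $X$ is
\[
  \nu(A)\ \propto\ \Big(\frac p{1-p}\Big)^{|A|}L(T\mid J\cup A),\qquad A\subseteq U .
\]
Since $p\le1/6$, we have $2p/(1-p)\le3p$. So $X$ is light in the sense of
Lemma~\ref{lem:couple}, with $c=3p$, whenever $L(T\mid W)\le2L(T\mid W-y)$ for all
$y\in X$. Put $\epsilon(T)=N\cdot\Pr[X\text{ is not light}\mid T]$.
Lemma~\ref{lem:transcript} and a union bound over $y$ give
\[
  \E\,\epsilon(T_t)\le N^2(b+1)\eta .
\]
By Lemma~\ref{lem:couple}, conditionally on $T$ there is a $3p$-random subset $D$
of $U$ with $\Pr[X\not\subseteq D\mid T]\le\epsilon(T)$. We may take the bins to
be independent of $(W,T,D)$.

Suppose the last output in $T$ is not $\bot$. Let $\mathcal F$ be the family of
sets $A\subseteq U$ such that $I_t\cup A$ contains a set $P$ with $|P|\ge\ell$ and
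$v_{t-1}\cdot P=v_t$. This family is determined by $T$ and is closed under taking
supersets. The $t$-th call had input $I_t\cup X$, so $X\in\mathcal F$ by
Lemma~\ref{lem:small}. Hence $\Pr[D\notin\mathcal F\mid T]\le\epsilon(T)$.

Given $T$, the set $D'=(C_t\cap U)\setminus D$ is a $6p(1-3p)$-random subset of
$U$, and $6p(1-3p)\ge3p$. By monotonicity,
$\Pr[D'\notin\mathcal F\mid T]\le\epsilon(T)$ as well. If $X\subseteq D$, then
$D'\subseteq C_t\setminus W$. So $C_t\setminus W\in\mathcal F$ except with
conditional probability $2\epsilon(T)$. Averaging over $T$ finishes the proof.
\end{proof}

\subsection{Cost Analysis}

Say that a phase \emph{succeeds} if~\eqref{eq:sizes} holds, no call returns
$\bot$, every $|I_t|\le k$, and every $P_t$ is found.

\begin{lemma}\label{lem:phase}
For every $q$ and $Y$ and every $b$ satisfying~\eqref{eq:b}, a phase succeeds with
probability at least $1-N^{-6}$. It then reads at least $\rho b^2k/2$ items.
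\end{lemma}
\begin{proof}
Suppose $|W|\ge2bk$ and each call so far has reserved at most $k$ items. Then the
next call has an input of size at least $bk$, and Lemma~\ref{lem:small} applies.
Together with~\eqref{eq:sizes} and Lemma~\ref{lem:bins}, this bounds the failure
probability by
\[
  (b+2)\eta+b\eta+2N^2b(b+1)\eta\le N^4\eta\le N^{-6},
\]
where we used $24b^2\le N$. A successful phase reads at least $b\ell$ items.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) The protocol proceeds in iterations. A worker with fewer than $24k$ unread
items sends them all, and the coordinator reads them. Every other worker runs a
phase on its own set $Y$ of unread items, with $b=\lfloor\sqrt{|Y|/(24k)}\rfloor$.
It sends $b$ and its sample, and keeps its bins.

The coordinator performs Step 2 for the workers one after another. It starts each
worker at the last checkpoint of the previous one. This starting state is
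independent of that worker's new sample and bins, so Lemma~\ref{lem:phase}
applies. The coordinator returns the checkpoints and reserved sets, and the
workers perform Step 3 and report the outcome. If any phase fails, the iteration
is discarded and repeated. An oversized message is replaced by a report of
failure.

Only verified runs are kept, so the output is always a serialization. An iteration
takes $O(1)$ rounds, and a worker's messages have $O(bk+k)=O(\sqrt{sk}+k)$ words.
Since $b^2k\ge|Y|/96$, a successful phase reads at least a $\rho/192$ fraction of
the worker's unread items. So $O(\rho^{-1}\log N)=O(\log^5N)$ iterations suffice
if no phase fails. Every successful phase reads at least one item, so at most $N$
phases are started up to and including the first iteration with a failure. A union
bound gives failure probability at most $N^{-5}$.

(b) Now let $Y$ be the set of all unread items, and run one phase at a time with
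\[
  b=\min\Big\{\big\lfloor\sqrt{|Y|/(24k)}\big\rfloor,\ \lfloor M/k\rfloor\Big\}.
\]
Once $|Y|<24k$, one machine reads the rest. In a phase, each machine makes the
random choices of Step 1 for its own items. By~\eqref{eq:sizes}, the sample and
each bin have $O(M)$ words, and the bins have total size at most
$48b^2k\le2N$. So one machine can perform Step 2, and the bins can be placed on
$O(\lceil N/M\rceil)$ machines for Step 3. Counting, checking sizes, broadcasting
and deleting the items that were read take $O(\log N)$ rounds using binary trees.
Failures are handled as in (a).

A successful phase reads $\Omega(\rho\min\{|Y|,M^2/k\})$ items. The number of
phases is therefore $O(\rho^{-1}(\log N+Nk/M^2))$, which gives $\Ot(1+NS/M^2)$
rounds.
\end{proof}

\section{Limits of Tabulation}\label{sec:limits}

Our sample works with high probability for each starting state separately. One
might hope for a simpler argument that finds a single summary good for all $2^S$
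starting states, for example by a union bound. For semi-streaming algorithms this
cannot give a polynomial saving.

\begin{proposition}\label{prop:lower}
For every $d$ there is an update rule with $S=O(d\log(d+1))$, and a family of
batches of $N=d^2$ edges on $3d$ vertices, with the following property. Let
$0<\varepsilon\le1$, and suppose a possibly randomized scheme encodes each batch
in $K$ bits. Suppose that, with probability at least $1/2$, the encoding
determines for all starting states at once a state reachable by reading at least
$\varepsilon N$ distinct edges of the batch. Then
\[
  K+1\ \ge\ \frac{\varepsilon d}4\Big(\frac{\varepsilon^2d}{64}-\log_2\frac4\varepsilon\Big).
\]
\end{proposition}
\begin{proof}
A matrix $x\in\{0,1\}^{d\times d}$ defines the batch with an edge from vertex $j$
to vertex $(i,x_{ji})$ for all $j,i\in[d]$. A state consists of a string
$c\in\{0,1\}^d$ and counters $g_j,h_j\in\{0,\dots,d\}$ for $j\in[d]$. An edge from
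$j$ to $(i,z)$ increments $g_j$ if $z=c_i$, and $h_j$ otherwise. Counters stop at
$d$. We use the starting states whose counters are all zero.

Fix the scheme's random bits so that it succeeds on at least half of the matrices.
Among these, some encoding is shared by a set $\mathcal X$ of density at least
$2^{-K-1}$. Let $\mathcal X_j\subseteq\{0,1\}^d$ be the set of $j$-th rows of
members of $\mathcal X$, and write its density as $2^{-m_j}$. Then
$\sum_jm_j\le K+1$. With $\mu=4(K+1)/(\varepsilon d)$, at most $\varepsilon d/4$
indices have $m_j>\mu$.

For each $c$, the counters predicted from this encoding must be reachable for
every $x\in\mathcal X$. Writing $\dist$ for Hamming distance and $\bar c$ for the
complement of $c$, they satisfy
\[
  g_j+h_j\le d,\qquad h_j\le\dist(c,\mathcal X_j),\qquad
  g_j\le\dist(\bar c,\mathcal X_j),\qquad\sum_j(g_j+h_j)\ge\varepsilon d^2 .
\]
Take $c$ uniform. The bounded differences inequality~\cite{McD89}, applied to both
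tails of the distance to a set $\mathcal A\subseteq\{0,1\}^d$, gives
$\Pr[c\in\mathcal A]\cdot\Pr[\dist(c,\mathcal A)\ge\lambda]\le e^{-\lambda^2/d}$.
With $\lambda=\varepsilon d/8$, every $j$ with $m_j\le\mu$ therefore has
\[
  \E[g_j+h_j]\le\varepsilon d/4+2d\cdot2^\mu e^{-\varepsilon^2d/64}.
\]
Summing over all $j$ yields
$\varepsilon d^2\le\varepsilon d^2/2+2d^2\,2^\mu e^{-\varepsilon^2d/64}$. Hence
$\mu\ge\varepsilon^2d/64-\log_2(4/\varepsilon)$, which is the claim.
\end{proof}

For $\varepsilon=\Theta(1/\log^4N)$ the bound is $d^2/\operatorname{polylog}d$
bits. By Lemma~\ref{lem:phase}, a sample of $\Ot(d^{3/2})$ edges makes such a
prediction with high probability for any one starting state. The proposition
concerns single summaries and is not a lower bound for multi-round protocols.

\section{Conclusion}

With unrestricted local computation, every deterministic update rule can be
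applied to a batch in parallel, up to reordering, by machines whose memory is
about the geometric mean of the batch size and the state size. For semi-streaming
algorithms this gives polylogarithmically many rounds with $\Ot(n^{3/2})$ memory.

The main open question is whether $n^{1+o(1)}$ memory suffices. Our argument does
not iterate in the obvious way. The sampler can favor a state that the update rule
reaches only rarely. This is safe when every such state is truly reachable, but it
could magnify the errors of a procedure that itself makes predictions. It is also
open which update rules allow the checkpoints to be found in polynomial time.

\end{document}
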